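# The shape of concentration functions of $n$-fold convolutions and the best multiplicative inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Götze and Zaitsev bounded $Q(HF^n,b)$ by a multiple of $(b/B)\,Q(H,B)$, with $B$ of order $\sqrt n$. We ask for the best multiplier for arbitrary $b\le B$. Suppose that $F$ is non-degenerate and $Q(F^n,b_0)\le C(k/n)^\alpha Q(F^k,b_0)$ for all $k\ge n$. We show that, for $b\ge b_0$ and up to constant factors, $Q(F^n,b)$ is alternately linear and constant in $b$, and the best multiplier is a product of at most $[2\alpha]$ factors $b_i/B_i$. This number is sharp, and all the shapes that occur are described. For arbitrary $F$ we prove a version whose losses are polynomial in a doubling ratio.

## 1. Introduction

We start with notation. Write $\mathfrak F$ for the set of probability distributions on $\mathbf R$ and $\mathcal L(X)$ for the distribution of $X$. For $F\in\mathfrak F$, let $Q(F,b)=\sup_xF\{[x,x+b]\}$ be its concentration function, $\widehat F$ its characteristic function and $\widetilde F$ its symmetrization. Products and powers of distributions are convolutions, and $F^0$ is the unit mass at zero. The integer part of $x$ is $[x]$, and $\lambda(A)=\int_A dx/x$ for $A\subset(0,\infty)$.

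The letter $c$ stands for positive absolute constants. The letter $C$ and the relation $\asymp$ allow constants that depend on the fixed data of a statement, but not on $n,k,b,B,H$. Constants may change from one occurrence to the next.

Esseen (1968), refining work of Kolmogorov and of Rogozin (1961), proved that

$$Q(F^n,b)\le\frac{c}{\sqrt{nD(\widetilde F,b)}},\qquad D(\widetilde F,b)=\int\min\{x^2b^{-2},1\}\,\widetilde F\{dx\}.\tag{1.1}$$

Hall (1983) and Griffin, Jain and Pruitt (1984) found the exact order of $Q(F^n,b)$ when the normalized sums are stochastically compact. See also Rogozin (2005) and, for Lévy processes, Grzywny and Szczypkowski (2020).

Götze and Zaitsev (1998, 2000) compared concentration functions at two different arguments. To state their result, define the *best multiplier*

$$M(G;b,B)=\sup_{H\in\mathfrak F}\frac{Q(HG,b)}{Q(H,B)},\qquad G\in\mathfrak F.$$

Let $F=(1-q)U+qV$, where $U,V\in\mathfrak F$ and $0<q<1$. Suppose that $U$ has mean zero, variance $\sigma^2>0$ and third absolute moment at most $b\sigma^2$. Their multiplicative inequality says that

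$$M(F^n;b,B)\le\frac{c}{\sqrt{1-q}}\,\frac bB\qquad\text{for } B=\sigma\sqrt n.\tag{1.2}$$

In discussing it, they note two extremes. A concentration function grows at most linearly in its argument, and below the span of a lattice it does not grow at all.

We ask what can happen between these extremes, and what replaces (1.2) for general $B$. The concentration function of a single distribution can grow like any fractional power of $b$. We show that convolution powers satisfying a doubling condition only switch between the two extremes, a bounded number of times.

Call a bounded function $p\ge0$ on a positive half-line *admissible* if $x^2p(x)$ is non-decreasing. For such $p$ put

$$A_\tau=\{x:\tau p(x)>1\},\qquad \Pi_n(b,B)=\exp\{-\lambda(A_n\cap[b,B))\},\qquad b\le B\le\infty .$$

If $A_n\cap[b,B)$ consists of disjoint intervals with endpoints $b_i\le B_i$, then $\Pi_n(b,B)=\prod_i b_i/B_i$. Thus $\Pi_n(b,\infty)$ is proportional to $b$ on each interval of $A_n$ and is constant on each gap.

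**Theorem 1.** *For every $F\in\mathfrak F$ there is an admissible function $p$ on $(0,\infty)$ with the following property. Let $n\ge1$, $b_0>0$, $r=[n/16]$ and*

$$K=2+\frac{Q(F^r,b_0)+e^{-r}}{Q(F^{2n},b_0)}.$$

*Then $A_n\cap[b_0,\infty)$ is a union of at most $c\log K$ bounded intervals, and for $b_0\le b\le B<\infty$,*

$$K^{-c}\,\Pi_n(b,\infty)\le Q(F^n,b)\le K^c\,\Pi_n(b,\infty),\tag{1.3}$$

$$K^{-c}\,\Pi_n(b,B)\le M(F^n;b,B)\le K^c\,\Pi_n(b,B).\tag{1.4}$$

The order $\log K$ for the number of intervals is optimal. Let $F=\mathcal L(\sum_{i=1}^dL^i\varepsilon_i)$, where $L=n^2$ and the $\varepsilon_i$ are independent and uniform on $\{0,1\}$. For $b_0=1$ and $n\to\infty$, Stirling's formula gives $K\to2+32^{d/2}$. The function $Q(F^n,\cdot)$ gains a factor of order $\sqrt n$ on each interval $[L^i,L^i\sqrt n]$ and is constant on $[2nL^i,L^{i+1}/2]$. Hence $d$ intervals are needed.

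Theorem 1 is informative when $\log K$ is small compared with $\log(1/Q(F^n,b_0))$. For very heavy tails this may fail, and then the theorem does not replace (1.2). When $K$ stays bounded, the next two theorems give a complete answer.

**Theorem 2.** *Let $F$ be non-degenerate, and suppose that for some $b_0,\alpha>0$*

$$Q(F^n,b_0)\le C\,(k/n)^\alpha\,Q(F^k,b_0)\qquad\text{for all }k\ge n\ge1.\tag{1.5}$$

*Then there is an admissible function $p$ on $[b_0,\infty)$ such that*

$$p\not\equiv0,\qquad\lambda(A_1)<\infty,\qquad\sup_n\lambda(A_{2n}\setminus A_n)<\infty,\tag{1.6}$$

*every $A_n$ is a union of at most $[2\alpha]$ intervals, and*

$$Q(F^n,b)\asymp\Pi_n(b,\infty),\qquad M(F^n;b,B)\asymp\Pi_n(b,B)\tag{1.7}$$

*uniformly in $n\ge1$ and $b_0\le b\le B<\infty$.*

Condition (1.5) holds for some $\alpha$ exactly when the doubling condition $Q(F^n,b_0)\le C\,Q(F^{2n},b_0)$ holds for all $n$.

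**Theorem 3.** (a) *Every admissible function $p$ on $[b_0,\infty)$ that satisfies (1.6) occurs in (1.7) for some compound Poisson distribution $F$.*

(b) *For every $\alpha\ge1/2$ there is $F$ with $Q(F^n,1)\asymp n^{-\alpha}$ such that, in any representation (1.7) with $b_0=1$, infinitely many of the sets $A_n$ have at least $[2\alpha]$ components.*

In the stochastically compact case, the classical results give the first relation in (1.7) with $p=D(\widetilde F,\cdot)$. This function is admissible and also non-increasing, so $A_n$ is a single interval. By Theorems 2 and 3, the doubling distributions are described by the same formula once the requirement that $p$ be non-increasing is dropped.

If $\alpha<1$, there is room for only one interval. This gives an inverse result.

**Corollary 1.** *Let $F=\mathcal L(X)$ be non-degenerate and satisfy (1.5) with $\alpha<1$. Put $a_n=b_0/Q(F^n,b_0)$. Then $nD(\widetilde F,a_n)\asymp1$ and*

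$$Q(HF^n,b)\asymp\frac b{a_n}\,Q(H,a_n),\qquad H\in\mathfrak F,\quad b_0\le b\le a_n.\tag{1.8}$$

*In particular, for $1/2<\alpha<1$,*

$$Q(F^n,b_0)\asymp n^{-\alpha}\quad\Longrightarrow\quad\mathbf P\{|X|>x\}\asymp x^{-1/\alpha}\quad(x\to\infty).\tag{1.9}$$

*The implication (1.9) is false for every $\alpha\ge1$.*

Bounds in the opposite direction, from tails to concentration, were obtained by Deshouillers, Freiman and Yudin (1999). We know Rogozin (2005) only from its abstract and cannot exclude some overlap between that paper and Corollary 1.

The principle behind Theorem 1 is due to Hochman (2014) for entropy and to Shmerkin (2019) for $L^q$ norms: a measure that spreads little under self-convolution is nearly uniform or nearly atomic at most scales. Their theorems cover general measures and allow errors of size $(B/b)^\varepsilon$. For convolution powers, the errors in Theorem 1 have no separate dependence on the number of scales.

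The inverse theorems of Arak (1981), Nguyen and Vu (2011) and Tao (2015) relate large concentration to generalized arithmetic progressions, which suggests a bounded number of intervals. Tao also proves piecewise polynomial growth of sumsets in the number of summands. To our knowledge, the polynomial bounds in Theorem 1, the sharp number $[2\alpha]$, and the classification by a single function $p$ are new.

The proofs use no structure theory of sumsets. They rest on the correlation inequality of Ginibre (1970), reproved below as Lemma 2. The same rotation argument was applied to lattice Gaussians by Regev and Stephens-Davidowitz (2017), and the first assertion of Lemma 3 is a variant of the monotonicity theorem that Price (2016) derived from their work. The main new step is Lemma 4, which bounds the total weight of the scales that are neither linear nor constant.

## 2. Proofs

We use without comment the elementary bounds $Q(FH,b)\le Q(F,b)$, $\;Q(F,B)\le(1+B/b)Q(F,b)$ and $Q(F,b)Q(H,B)\le Q(FH,b+B)$. We also use the inequality of Esseen (1968),

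$$Q(G,b)\le cb\int_{|t|\le1/b}|\widehat G(t)|\,dt,\qquad G\in\mathfrak F.\tag{2.1}$$

Fix $F$ and let $\psi(t)=1-|\widehat F(t)|^2=\int(1-\cos tx)\,\widetilde F\{dx\}$. Let $W_\tau$ be the symmetric compound Poisson distribution with characteristic function $e^{-\tau\psi}$. For $a>0$ put

$$Z_\tau(a)=\int e^{-ax^2}W_\tau\{dx\}=\frac1{\sqrt{4\pi a}}\int e^{-\tau\psi(t)-t^2/4a}\,dt.\tag{2.2}$$

With $\ell=\frac12\log2$, define

$$h(\tau,y)=-\log Z_\tau(e^{-2y}),\qquad v=-\frac{\partial h}{\partial y},\qquad m(\tau,y)=\frac1\ell\int_y^{y+\ell}v(\tau,z)\,dz.$$

By (2.2), $Z_\tau(a)$ is non-increasing in $a$ and $\sqrt a\,Z_\tau(a)$ is non-decreasing. Therefore $0\le v\le1$, $\;0\le m\le1$ and $|\partial m/\partial y|\le1/\ell$. Also $0\le h\le\tau$, and $h(\tau,y)\to0$ as $y\to\infty$. As a function of $\tau$, $h$ is non-decreasing and, by Hölder's inequality, concave.

**Lemma 1.** *Let $n\ge0$, $0<b\le B$ and $y=\log b$. Then*

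$$Q(F^n,b)\le c\,e^{-h(n/2,\,y)},\qquad e^{-h(4n,\,y)}\le c\,\big(Q(F^n,b)+e^{-n}\big),\tag{2.3}$$

$$Q(F^{2n},b)\le M(F^n;b,B)\,Q(F^n,B)\le c\,e^{-h(n/4,\,y)}.\tag{2.4}$$

*Proof.* By (2.2),

$$b\int_{|t|\le1/b}e^{-\tau\psi(t)}dt\le c\,e^{-h(\tau,y)}.\tag{2.5}$$

Together with (2.1) and $|\widehat F|\le e^{-\psi/2}$, this gives the first bound in (2.3). For the second, let $\nu$ be Poisson with mean $4n$. Then

$$Z_{4n}(b^{-2})\le c\,Q(W_{4n},b)\le c\,\big(Q(F^n,b)+\mathbf P\{\nu<n\}\big),$$

and $\mathbf P\{\nu<n\}\le e^n\,\mathbf Ee^{-\nu}\le e^{-n}$.

The left inequality in (2.4) comes from the choice $H=F^n$. For the right one we use the classical reduction to two-point distributions. Let $\zeta,X_j,X_j',\varepsilon_j$, $1\le j\le n$, be independent, where $\mathcal L(\zeta)=H$, $\;\mathcal L(X_j)=\mathcal L(X_j')=F$, and the $\varepsilon_j$ are symmetric signs. Put

$$S=\sum X_j,\qquad S'=\sum X_j',\qquad\Sigma=S+S',\qquad R=\tfrac12\sum\varepsilon_j(X_j-X_j').$$

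The pairs $(S,\Sigma)$ and $(\Sigma/2+R,\Sigma)$ have the same distribution. So for closed intervals $I,I'$ of lengths $b,B$,

$$\mathbf P\{\zeta+S\in I\}\,\mathbf P\{S'\in I'\}\le\mathbf P\{\zeta+\Sigma/2+R\in I,\ \zeta+\Sigma\in I+I'\}.$$

Integrate first over the signs, using (2.1), and then over $\zeta$. The right side is at most

$$Q(H,b+B)\cdot cb\int_{|t|\le1/b}\big(\mathbf E\,|\cos(t(X_1-X_1')/2)|\big)^n\,dt.$$

The expectation is at most $(1-\psi(t)/2)^{1/2}\le e^{-\psi(t)/4}$. It remains to use (2.5) and $Q(H,b+B)\le2Q(H,B)$. $\square$

**Lemma 2** (Ginibre (1970)). *For $i=0,1,2$ let*

$$\Psi_i(t)=\langle R_it,t\rangle+\int(1-\cos\langle t,x\rangle)\,L_i\{dx\},\qquad t\in\mathbf R^d,$$

*where the $L_i$ are finite measures, the symmetric matrices $R_i$ are non-negative definite, and $R_0$ is invertible. If $T$ has density proportional to $e^{-\Psi_0}$, then $\operatorname{cov}(\Psi_1(T),\Psi_2(T))\ge0$.*

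*Proof.* The covariance is a positive multiple of

$$\iint\prod_{i=1}^2\big(\Psi_i(u+w)-\Psi_i(u-w)\big)\,e^{-\Psi_0(u+w)-\Psi_0(u-w)}\,du\,dw.$$

The $i$-th factor equals $4\langle R_i^{1/2}u,R_i^{1/2}w\rangle+2\int\sin\langle u,x\rangle\sin\langle w,x\rangle\,L_i\{dx\}$. The exponential is a positive constant times

$$e^{-2\langle R_0u,u\rangle}\,e^{-2\langle R_0w,w\rangle}\exp\Big\{2\int\cos\langle u,x\rangle\cos\langle w,x\rangle\,L_0\{dx\}\Big\}.$$

Expand the last factor in a power series. The double integral becomes an absolutely convergent mixture, with non-negative weights, of terms $\iint f(u)f(w)\,du\,dw$ with real $f$. Each such term is a square. $\square$

For the next two lemmas, fix $\tau>0$. Let $T_a$ have density proportional to $e^{-\tau\psi(t)-t^2/4a}$, and let $Y,Y'$ have distribution $W_\tau$, all three being independent. Put

$$\Phi(\beta,\gamma)=\mathbf E\exp\{-\beta(Y+Y')^2-\gamma(Y-Y')^2\}.$$

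**Lemma 3.** *The function $v(\tau,y)$ is non-decreasing in $\tau$, and $v(2\tau,y+\ell)\ge v(\tau,y)$. Moreover,*

$$\frac{Z_{2\tau}(\beta)}{Z_{2\tau}(\gamma)}\le\frac{\Phi(\beta,\gamma)}{Z_\tau(2\gamma)^2}\qquad\text{for }\beta\ge\gamma>0.\tag{2.6}$$

*Proof.* For $a=e^{-2y}$, formula (2.2) gives $v(\tau,y)=-2a(\log Z_\tau)'(a)=1-\mathbf ET_a^2/(2a)$. By Lemma 2,

$$\partial v/\partial\tau=\operatorname{cov}(T_a^2,\psi(T_a))/(2a)\ge0.$$

For $\beta,\gamma>0$ we have

$$\Phi(\beta,\gamma)=\frac1{4\pi\sqrt{\beta\gamma}}\iint\exp\Big\{-\tau\psi(s+t)-\tau\psi(s-t)-\frac{s^2}{4\beta}-\frac{t^2}{4\gamma}\Big\}\,ds\,dt.$$

Thus $\partial^2\log\Phi/\partial\beta\,\partial\gamma$ is a positive multiple of the covariance of $s^2$ and $t^2$ under the normalized integrand. By Lemma 2 it is non-negative. Integrating it over $[\gamma,\beta]\times(0,\gamma]$ gives

$$\Phi(\beta,0)\,\Phi(\gamma,\gamma)\le\Phi(\beta,\gamma)\,\Phi(\gamma,0).$$

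This is (2.6), since $\Phi(\beta,0)=Z_{2\tau}(\beta)$ and $\Phi(\gamma,\gamma)=Z_\tau(2\gamma)^2$.

Equality holds in (2.6) at $\beta=\gamma$, so we may compare the logarithmic derivatives in $\beta$ there. Since $\Phi$ is symmetric in its arguments, we get $(\log Z_{2\tau})'(\gamma)\le2(\log Z_\tau)'(2\gamma)$. Multiplying by $-2\gamma$ and taking $2\gamma=e^{-2y}$ gives $v(2\tau,y+\ell)\ge v(\tau,y)$. $\square$

**Lemma 4.** *For every real $y_0$,*

$$\int_{y_0}^\infty m(\tau,y)\big(1-m(\tau,y)\big)\,dy\le c\,\Delta,\qquad\text{where }\ \Delta=1+h(2\tau,y_0)-h(\tau,y_0).$$

*Proof.* Write $Z=Z_\tau$, $\;g=-\log Z_\tau$, $\;g_2=-\log Z_{2\tau}$ and $m(y)=m(\tau,y)$. Let $\xi_a$ be independent of $T_a$, with distribution $e^{-ax^2}W_\tau\{dx\}/Z(a)$.

For $0<\rho\le1/2$ take $\beta=a(1+\rho)/2$ and $\gamma=a(1-\rho)/2$. Then

$$\beta(Y+Y')^2+\gamma(Y-Y')^2=a(Y'+\rho Y)^2+a(1-\rho^2)Y^2.$$

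As in (2.2), $\mathbf Ee^{-a(Y'+z)^2}=Z(a)\,\mathbf E\cos(zT_a)$ for real $z$. Consequently

$$1-\frac{\Phi(\beta,\gamma)}{Z(a)\,Z(a(1-\rho^2))}=\frac{\mathbf E\,e^{-a(1-\rho^2)Y^2}\big(1-\cos(\rho YT_a)\big)}{Z(a(1-\rho^2))}\ge\frac12\,\mathbf E\big(1-\cos(\rho\,\xi_aT_a)\big).$$

The last step uses $Z(a)\ge\sqrt{1-\rho^2}\,Z(a(1-\rho^2))$. Now (2.6) and the inequality $1-s\le-\log s$ give

$$\tfrac12\,\mathbf E\big(1-\cos(\rho\,\xi_aT_a)\big)\le g_2\Big(\frac{a(1+\rho)}2\Big)-g_2\Big(\frac{a(1-\rho)}2\Big)+2g(a(1-\rho))-g(a)-g(a(1-\rho^2)).$$

Integrate this with respect to $da/a$ over $(\varepsilon,a_0)$, where $a_0=e^{-2y_0}$. The right side telescopes. The terms at the lower limit vanish as $\varepsilon\to0$, because $g(0+)=g_2(0+)=0$. What remains is

$$\int_{a_0(1-\rho)/2}^{a_0(1+\rho)/2}g_2\,\frac{da}a-\int_{a_0(1-\rho)}^{a_0}g\,\frac{da}a-\int_{a_0(1-\rho)}^{a_0(1-\rho^2)}g\,\frac{da}a\ \le\ \big(g_2(a_0)-g(a_0/2)\big)\log\frac{1+\rho}{1-\rho}.$$

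This is at most $c\Delta$, since $g(a_0/2)\ge g(a_0)-\ell$.

Next integrate over $\rho$, using $\int_0^{1/2}(1-\cos\rho z)\,d\rho\ge c\min\{1,z^2\}$. We obtain

$$\int_0^{a_0}\mathbf E\min\{1,\xi_a^2T_a^2\}\,\frac{da}a\le c\,\Delta.$$

Observe that $\min\{1,\xi_a^2T_a^2\}\ge(1-e^{-a\xi_a^2})(1-e^{-T_a^2/4a})$. For $a=e^{-2y}$, formula (2.2) shows that

$$\mathbf Ee^{-a\xi_a^2}=\frac{Z(2a)}{Z(a)}=e^{-\ell\,m(y-\ell)},\qquad\mathbf Ee^{-T_a^2/4a}=\frac{Z(a/2)}{\sqrt2\,Z(a)}=e^{-\ell(1-m(y))}.$$

By independence,

$$\int_{y_0}^\infty m(y-\ell)\big(1-m(y)\big)\,dy\le c\,\Delta.$$

Finally, $m$ is integrable at $+\infty$, and $2m(y-\ell)m(y)\le m(y-\ell)^2+m(y)^2$. So the last integral is at least $\int_{y_0-\ell}^\infty(m-m^2)\,dy$. $\square$

**Proof of Theorem 1.** For integer $k$ let $J_k=\{y:m(2^k,y)>1/2\}$. These sets are open and bounded above. They are empty for $k\le-3$, since $m(\tau,y)\le\tau/\ell$. By Lemma 3,

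$$J_k\cup(J_k+\ell)\subset J_{k+1}.\tag{2.7}$$

With the convention $\sup\varnothing=0$, define

$$p(e^y)=\sup\big\{2^{-k}\min\{1,2e^{2(z-y)}\}:\ k\in\mathbf Z,\ z\in J_k,\ z\le y\big\}.$$

This function depends only on $F$. It is admissible, as a supremum of uniformly bounded admissible functions.

Fix $n$, and choose the integer $i$ with $2^i<n\le2^{i+1}$. The set $\Gamma=\{y:e^y\in A_n\}$ equals

$$\bigcup_{k\le i}\Big(J_k+\big[0,\ \ell+\tfrac12\log(n2^{-k})\big)\Big).$$

Hence $\Gamma$ is open, its components have length at least $\ell$, and by (2.7)

$$J_i\subset\Gamma\subset J_i+[0,2\ell).\tag{2.8}$$

Let $y_0=\log b_0$. Apply the first bound in (2.3) to $F^{2n}$ and the second to $F^r$. Since $4r\le n/4$, they give $h(n,y_0)-h(n/4,y_0)\le c\log K$. Concavity in $\tau$ extends this bound to $h(8n,y_0)-h(n/4,y_0)$. By Lemma 3, the difference $h(8n,y)-h(n/4,y)$ is non-increasing in $y$. Therefore

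$$0\le h(8n,y)-h(n/4,y)\le c\log K\qquad\text{for all }y\ge y_0.\tag{2.9}$$

Write $m(y)=m(2^i,y)$. By Lemma 4 and (2.9),

$$\int_{y_0}^\infty m(1-m)\,dy\le c\log K.\tag{2.10}$$

Suppose that $y\in\overline\Gamma\setminus J_i$ and $y\ge y_0+2\ell$. By (2.8), $m$ takes the value $1/2$ somewhere in $[y-2\ell,y]$. Since $|m'|\le1/\ell$, the integral of $m(1-m)$ over $[y-2\ell,y+\ell]$ is at least $c$. So by (2.10), any $\ell$-separated subset of $(\overline\Gamma\setminus J_i)\cap[y_0,\infty)$ has at most $c\log K$ points.

This has two consequences. First, the right endpoints of the components of $\Gamma\cap[y_0,\infty)$ form such a subset, which proves the assertion about the number of intervals. Second, $(\Gamma\setminus J_i)\cap[y_0,\infty)$ has Lebesgue measure at most $c\log K$.

We also have $|m-\mathbf 1_{J_i}|\le2m(1-m)$ and $|\int_y^\infty m(z)\,dz-h(2^i,y)|\le\ell$. Together with (2.9) and (2.10), these facts give

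$$|\log\Pi_n(e^y,\infty)+h(\tau,y)|\le c\log K,\qquad y\ge y_0,\quad n/4\le\tau\le8n.\tag{2.11}$$

For $b=e^y\ge b_0$ we have $e^{-2n}\le e^{-r}\le KQ(F^{2n},b)$. So (2.3) yields

$$cK^{-1}e^{-h(8n,y)}\le Q(F^{2n},b)\le Q(F^n,b)\le c\,e^{-h(n/2,y)}.$$

By (2.11), this proves (1.3), and it proves the same bounds for $Q(F^{2n},b)$. Now (1.4) follows from (2.4), (2.11) and the identity $\Pi_n(b,B)=\Pi_n(b,\infty)/\Pi_n(B,\infty)$. $\square$

**Proof of Theorem 2.** By (1.5), $Q(F^{2n},b_0)\ge C^{-1}n^{-\alpha}$, and the ratios $Q(F^r,b_0)/Q(F^{2n},b_0)$ are bounded. So $K$ is bounded in $n$. Restrict the function $p$ of Theorem 1 to $[b_0,\infty)$. It satisfies (1.7), and therefore

$$\lambda(A_{kn}\setminus A_n)\le\alpha\log k+C_1\tag{2.12}$$

for all integers $k,n\ge1$, with $C_1$ independent of $k$ and $n$.

Fix an integer $k\ge2$ so large that $2\alpha+2C_1/\log k<[2\alpha]+1$, and put

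$$p^*(x)=\sup\{p(z):\ z\ge b_0,\ x/\sqrt k\le z\le x\}.$$

This function is admissible: if $x'>x$ and $z$ is allowed for $x$, then $zx'/x$ is allowed for $x'$. Its level sets are $A_n^*=\{zu:z\in A_n,\ 1\le u\le\sqrt k\}$, and

$$A_n\subset A_n^*\subset A_{kn}.$$

By (2.12), $p^*$ satisfies (1.7) and the last two conditions in (1.6). It is not identically zero, because $Q(F^n,b_0)\to0$ by (1.1).

A component of $A_n^*$ with right endpoint $w$ contains the interval $(w/\sqrt k,w)$. This interval cannot meet $A_n$, for otherwise the component would extend beyond $w$. If there are $d$ components, (2.12) therefore gives $\frac d2\log k\le\alpha\log k+C_1$. Hence $d\le[2\alpha]$, and $p^*$ is the required function. $\square$

**Proof of Theorem 3.** (a) After rescaling, $b_0=1$. For integers $k,j\ge0$ put

$$p_k=p(2^k),\qquad I_\tau=\{k\ge0:\tau p_k>1\},\qquad N(\tau,j)=\#\{k\in I_\tau:k\ge j\}.$$

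Admissibility gives

$$\lambda\big(A_{\tau/4}\cap[2^j,\infty)\big)\le N(\tau,j)\log2\le\lambda\big(A_{4\tau}\cap[2^j,\infty)\big).$$

By (1.6), the sets $I_\tau$ are finite, $\#(I_{2\tau}\setminus I_\tau)\le C$ for all $\tau>0$, and $\Pi_n(2^j,\infty)\asymp2^{-N(n,j)}$. Summing over the sets $I_{2^{i+1}n}\setminus I_{2^in}$, $i\ge0$, we also get

$$\sum_{k\notin I_n}np_k\le C.\tag{2.13}$$

Set $w_0=p_0$ and $w_k=p_k-p_{k-1}/4$ for $k\ge1$. Then

$$0\le w_k\le p_k,\qquad\sum_kw_k<\infty,\qquad\sum_{i\le k}4^iw_i=4^kp_k.\tag{2.14}$$

Let $F$ be the compound Poisson distribution whose Lévy measure has mass $w_k$ at $2^k$. Thus $F^n=\mathcal L(\sum_k2^k\nu_k)$, with independent Poisson variables $\nu_k$ of means $nw_k$. We claim that

$$Q(F^n,2^j)\asymp2^{-N(n,j)}\qquad\text{uniformly in }n\text{ and }j.\tag{2.15}$$

This implies the first relation in (1.7), and hence the doubling condition. Theorem 2 then gives $M(F^n;b,B)\asymp Q(F^n,b)/Q(F^n,B)$, which is the second relation.

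*Upper bound in (2.15).* Let $\|\cdot\|$ denote the distance to the nearest integer. We have $1-\cos2\pi u\ge8\|u\|^2$, and $\|2^i\theta\|\ge2^{i-k}\|2^k\theta\|$ for $i\le k$. By (2.14), for every $k$,

$$|\widehat F(2\pi\theta)|\le\exp\{-8p_k\|2^k\theta\|^2\}.$$

Let $\theta$ be uniform on $[0,2^{-j}]$. Up to a null set, $\|2^k\theta\|\ge1/4$ means that the binary digits of $\theta$ in places $k+1$ and $k+2$ differ. For $k\ge j$ these events are independent and have probability $1/2$.

Put $\eta=\sup\{np_k:k\ge j,\ \|2^k\theta\|\ge1/4\}$. For $u\ge1$,

$$\mathbf P\{\eta\le u\}=2^{-N(n/u,\,j)}\le Cu^C\,2^{-N(n,j)}.$$

By (2.1), $Q(F^n,2^j)\le c\,\mathbf E|\widehat F(2\pi\theta)|^n\le c\,\mathbf Ee^{-\eta/2}\le C\,2^{-N(n,j)}$.

*Lower bound in (2.15).* Split $I_n$ into maximal blocks $\{k_0,\dots,k_1\}$ of consecutive integers. There are at most $C$ blocks, because $k_1+1\in I_{4n}\setminus I_n$.

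The block sum $S=\sum_{k=k_0}^{k_1}2^k\nu_k$ takes values in $2^{k_0}\mathbf Z$. By (2.14) its variance is at most $n4^{k_1+1}p_{k_1+1}\le4^{k_1+1}$. So with probability at least $3/4$ it lies in a fixed interval of length $2^{k_1+3}$. The lattice points in that interval can be covered by $5\cdot2^{N'}$ intervals of length $2^j$, where $N'$ is the number of indices $k\ge j$ in the block. Thus $Q(\mathcal L(S),2^j)\ge c\,2^{-N'}$.

By (2.13), with probability at least $e^{-C}$ all $\nu_k$ with $k\notin I_n$ vanish. Multiplying these estimates gives $Q(F^n,C2^j)\ge C^{-1}2^{-N(n,j)}$, which completes the proof of (2.15).

(b) Let $d=[2\alpha]$ and $\kappa=d/(2\alpha)\le1$. Let $\varphi$ be the piecewise linear function on $[0,\infty)$, of slope $\kappa$, whose values run $d$ times through $[0,1)$, then $d$ times through $[1,4)$, and so on through the intervals $[i^2,(i+1)^2)$. All its jumps are downward, so $p(e^y)=e^{-2\varphi(y)}$ is admissible. Moreover,

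$$\lambda(A_n)=\frac d\kappa\cdot\frac{\log n}2=\alpha\log n.$$

Part (a) provides $F$ satisfying (1.7), and so $Q(F^n,1)\asymp n^{-\alpha}$.

Choose $n$ with $i^2+i\le\frac12\log n\le i^2+i+1$, where $i\ge1$. Then $A_n$ has $d$ components, and each component and each gap between them has $\lambda$-measure at least $i$. If sets $A_n'$ give another representation (1.7), then $|\lambda(A_n'\cap I)-\lambda(A_n\cap I)|\le C$ for all intervals $I$. For large $i$, the set $A_n'$ therefore meets every component of $A_n$ and fails to cover any of the gaps. Hence it has at least $d$ components. $\square$

**Proof of Corollary 1.** By Theorem 2 we may take the sets $A_n$ to be intervals. They increase with $n$ and are eventually non-empty, so their left endpoints are bounded. Since $|\lambda(A_n)-\log(a_n/b_0)|\le C$, it follows that $\lambda(A_n\,\triangle\,[b_0,a_n])\le C$. Thus

$$Q(F^n,b)\asymp\min\{1,b/a_n\}\qquad\text{for }b\ge b_0,\tag{2.16}$$

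and (1.7) gives the upper bound in (1.8). The lower bound follows from (2.16) and

$$Q(H,a_n)\,Q(F^n,a_n)\le Q(HF^n,2a_n)\le(1+2a_n/b)\,Q(HF^n,b).$$

By (1.1) and (2.16), $nD(\widetilde F,a_n)\le C$. Truncation and Chebyshev's inequality give

$$Q(F^n,2b)\ge Q(\widetilde F^n,2b)\ge1-nD(\widetilde F,b).\tag{2.17}$$

Take $b=\varepsilon a_n$ with a small fixed $\varepsilon$. For large $n$ the left side of (2.17) is at most $1/2$, by (2.16). Hence $nD(\widetilde F,a_n)\ge\varepsilon^2nD(\widetilde F,\varepsilon a_n)\ge\varepsilon^2/2$. The remaining finitely many $n$ affect only the constant.

Under the hypothesis of (1.9) we have $a_n\asymp n^\alpha$, and so $D(\widetilde F,x)\asymp x^{-1/\alpha}$ for $x\ge1$. If $\mathcal L(\widetilde X)=\widetilde F$ and $0<\varepsilon<1$, then

$$\mathbf P\{|\widetilde X|>x\}\le D(\widetilde F,x)\le\varepsilon^2D(\widetilde F,\varepsilon x)+\mathbf P\{|\widetilde X|>\varepsilon x\}.$$

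Since $1/\alpha<2$, a small fixed $\varepsilon$ gives $\mathbf P\{|\widetilde X|>x\}\asymp x^{-1/\alpha}$ for large $x$. The symmetrization inequalities transfer this relation to $X$.

Finally, let $\alpha\ge1$ and take $F$ from the proof of Theorem 3(b). If its tail were $O(x^{-1/\alpha})$, then (2.17) would give $Q(F^n,Cn^\alpha)\ge1/2$. By (1.7), $\lambda(A_n\cap[n^\alpha,\infty))$ would be bounded. Since $\lambda(A_n)=\alpha\log n$, so would $\lambda(A_n\,\triangle\,[1,n^\alpha])$. This is impossible, because along a subsequence $A_n$ has two components whose measures, and the measure of the gap between them, tend to infinity. $\square$
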